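# WGAN with a Wide Regularized Generator Converges Globally for Every Smooth Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence of generative adversarial networks (GAN) has been proved for special discriminators, special targets, or idealized generators. We show that a quadratic regularizer on a wide 2-layer generator removes these restrictions. Take any fixed, bounded, smooth discriminator features, of any width, and any target distribution on $[-1,1]^n$. Then every approximate second-order stationary point, anywhere in parameter space, has loss at most $\varepsilon$. Noisy stochastic gradient ascent-descent reaches this loss from any initialization, with width and step count $\varepsilon^{-O(n)}$. For black-box discriminators the exponent is optimal up to a constant factor. In particular, a regularized Wasserstein GAN with random $\tanh$ features learns every such target in polynomial time in each fixed dimension.

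## 1 Introduction

A GAN (Goodfellow et al., 2014) is trained by a local method on a non-convex minimax problem. The basic theoretical question is whether this procedure learns the data distribution.

No et al. (2021) studied the question for a Wasserstein GAN (WGAN; Arjovsky et al., 2017) made of 2-layer networks with fixed random hidden layers. Let $n$ be the data dimension. For discriminators with at most $n$ neurons, they proved that an infinitely wide generator has no spurious stationary points, and that a sufficiently wide one has none in a prescribed ball. For wider discriminators, they treated infinite-width generators whose range contains a ball.

Three gaps separate these results from learning. A discriminator with $n$ neurons tests only $n$ moments. With one more neuron, spurious local minima can occur (Section 2.3). Finally, the absence of stationary points does not bound the training time.

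We close these gaps for the same networks. The price is a data-independent quadratic regularizer on the generator and a small Gaussian perturbation of its updates.

### 1.1 Prior work

Existing guarantees for parameter training use a linear or quadratic discriminator, or a structured family of targets (Lei et al., 2020; Feizi et al., 2020; Kontonis et al., 2020; Balaji et al., 2021). Kang et al. (2026) minimize the maximum mean discrepancy (MMD) over general parametric models, assuming gradient dominance and a projection condition along the trajectory.

A second line of work optimizes a probability measure directly. MMD gradient flows (Arbel et al., 2019) converge globally for the Coulomb kernel and locally for smoother Riesz kernels (Chizat et al., 2026). Mean-field Langevin dynamics handles general smooth convex losses, but its general time bound is exponential in $1/\varepsilon$ (Nitanda et al., 2022). Particles with trainable masses enjoy global guarantees from a dense initialization (Rotskoff et al., 2019; Chizat, 2022). The closest landscape theorem is due to Logarajah et al. (2026): for the Gaussian kernel in dimension one, every local minimum over sufficiently many weighted particles has small MMD.

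Our proofs borrow from elliptic equations. Testing stationarity against a deformation of the domain is Pohozaev's method. Barrios-Cubas et al. (2026) obtained the sign of the resulting form for the spectral fractional Laplacian from the Schur product theorem, and Lemma 3(c) is a weighted relative of their result. For scalar nonlocal problems of order below one, stability is known to bound the energy (Cinti et al., 2019; Cabré et al., 2021). Lemma 4 is a vector-valued statement of this kind, proved by an IMS-type localization computation. Lemma 7 follows Barron (1993) and Rahimi and Recht (2008). Lemma 9 adapts the saddle-escape arguments of Ge et al. (2015) and Jin et al. (2021) to the last iterate.

### 1.2 Contribution

We prove a finite-width landscape theorem on the whole parameter space (Theorems 6 and 8), last-iterate convergence of training (Theorem 10), and convergence of the generated distribution (Theorem 12). We know of no earlier global guarantee for a neural generator that allows both arbitrary smooth discriminator features and arbitrary bounded targets.

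The loss is convex under reweighting of the generated distribution, but a generator can only move its samples. The main idea is that *sliding the latent space* is a small motion of samples that acts as a reweighting. Our regularizer ties the generator to a fixed map on a face of the latent cube. Sliding away from that face creates mass at any value of this map. The derivative in this direction controls the optimality gap, up to the cost of roughness. We then make this cost a concave function of frequency, so that every rough stationary generator is a saddle.

## 2 Problem setup

Let $X\sim P_X$ take values in $\mathbb R^n$.

> **(AL)** The latent vector $Z=(y,w)$ is uniform on $\Omega=(0,\pi)\times(0,2\pi)^{k-1}$, where $k\ge2$.

We identify a standard Gaussian latent vector with $Z$ by applying the normal distribution function to each coordinate and rescaling. Write $\langle f,f'\rangle=\mathbb E_Z[f^\intercal f']$, with norm $\|\cdot\|$, and write $\|\cdot\|_2$ for Euclidean norms. For a frequency $\omega$, $|\omega|$ is its $\ell^1$ norm. Constants $C$ depend only on $k$ and may change from line to line. One may take $k=2$ for every $n$.

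### 2.1 Generator Class

For $\omega=(j,p)$ with $j\ge1$ and $p\in\mathbb Z^{k-1}$, let
$$\phi_\omega(y,w)=2\sin(jy)\sin(p^\intercal w+\pi/4).$$
These functions form an orthonormal basis. Each is a difference of two cosine neurons and vanishes at $y=0,\pi$. Let $\mathcal U$ be the span, with coefficients in $\mathbb R^n$, of those with $\|\omega\|_\infty\le N$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.

Let $A$ be the Fourier multiplier $|\omega|^{1/2}$ on $2\pi$-periodic trigonometric polynomials in $k$ variables. It commutes with derivatives, preserves parity in $y$, and satisfies $A\phi_\omega=|\omega|^{1/2}\phi_\omega$. For two functions of equal parity in $y$, $\langle\cdot,\cdot\rangle$ equals the average over the $k$-torus. For $\lambda>0$, put
$$T=\lambda I+\lambda^4A.$$

> **(AG)** A smooth periodic *base map* $g_0(w)\in\mathbb R^n$ is fixed and is not trained.

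**Definition 1 (Sinusoidal generator).** With $\theta_\omega\in\mathbb R^n$, the generator and its regularizer are
$$g_\theta=g_0+u,\qquad u=\sum_{\|\omega\|_\infty\le N}\frac{\theta_\omega\phi_\omega}{(1+\lambda^3|\omega|^{1/2})^{1/2}},\qquad Q(\theta)=\frac\lambda2\|\theta\|_2^2=\frac12\langle u,Tu\rangle.$$
Here the regularizer is ordinary weight decay.

**Definition 2 (Sigmoidal generator).** Let $z$ be the Gaussian latent vector. Let $\kappa_w^i\in\mathbb R^{n\times k}$ and $\kappa_b^i\in\mathbb R^n$ have IID $\mathcal N(0,S^2)$ entries. With $\theta\in\mathbb R^{N_g}$ and $\Lambda>0$, set
$$g_\theta(z)=\sum_{i=1}^{N_g}\theta_i\tanh(\kappa_w^iz+\kappa_b^i),\qquad Q(\theta)=\frac12\langle u,Tu\rangle+\frac\Lambda2\|e\|^2+\frac\lambda2\|\theta\|_2^2,$$
where $u=\Pi(g_\theta-g_0)$ and $e=(I-\Pi)(g_\theta-g_0)$.

The second generator is that of No et al. In both cases $Q\ge0$ is a fixed quadratic polynomial with $\nabla^2Q\succeq\lambda I$, whose gradient we treat as known.

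### 2.2 Discriminator Class

The discriminator is $f_\eta=\eta^\intercal\Psi$, with trainable $\eta\in\mathbb R^{N_d}$.

> **(AD)** The map $\Psi:\mathbb R^n\to\mathbb R^{N_d}$ is $C^3$. It and its first three derivatives are bounded by $L\ge1$ in Euclidean operator norm.

There is no restriction on $N_d$ and no rank or genericity condition. The features may come from a deep network.

### 2.3 Adversarial training with stochastic gradients

We add $Q$ to the loss used by Lei et al. and No et al.:
$$\min_\theta\max_\eta\ \mathbb E f_\eta(X)-\mathbb E f_\eta(g_\theta(Z))-\tfrac12\|\eta\|_2^2+Q(\theta).$$
With ascent stepsize $1$, descent stepsize $\alpha$, and noise level $\sigma>0$, ascent-descent reads
$$\begin{aligned}\eta^{t+1}&=\Psi(X^t)-\Psi(g_{\theta^t}(Z_1^t)),\qquad \gamma^t=-\big(D_\theta\Psi(g_{\theta^t}(Z_2^t))\big)^\intercal\eta^{t+1},\\ \theta^{t+1}&=\theta^t-\alpha\big(\gamma^t+\nabla Q(\theta^t)\big)+\sigma\sqrt\alpha\,\Xi^t.\end{aligned}\tag{1}$$
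All samples are independent, and $\Xi^t$ is standard Gaussian.

For a distribution $\nu$, let $J(\nu)=\frac12\|\mathbb E\Psi(X)-\int\Psi\,d\nu\|_2^2$. We write $J(g)$ or $J(\theta)$ when $\nu$ is the law of $g(Z)$ or $g_\theta(Z)$. Maximizing over $\eta$ leaves
$$F=J+Q\ge J\ge0.$$
As No et al. observed, $\gamma^t$ is an unbiased estimate of $\nabla J(\theta^t)$. We call $\theta$ a *$\tau$-second-order stationary point* ($\tau$-SOSP) if $\|\nabla F(\theta)\|_2\le\tau$ and $\nabla^2F(\theta)\succeq-\tau I$. Every local minimum is one.

Given a generator $g$, define
$$r=\mathbb E\Psi(X)-\mathbb E\Psi(g),\qquad V=-r^\intercal\Psi,\qquad h=\nabla V(g),\qquad H=\nabla^2V(g).$$
Differentiating, and expanding the square, give
$$DJ[\delta]=\langle h,\delta\rangle,\qquad D^2J[\delta,\delta]=\langle\delta,H\delta\rangle+\|\mathbb E[D\Psi(g)\delta]\|_2^2,\tag{2}$$
$$J(g)-J(\nu)\le\mathbb EV(g)-\int V\,d\nu\quad\text{for every }\nu.\tag{3}$$

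**Width alone does not suffice.** Take $n=1$, $\Psi(x)=(\tanh(x+1),\tanh10x)$, $P_X=q\delta_1+(1-q)\delta_{-0.1}$, and $g=0$. For $q\in[0.3,0.5]$ we have $r_1>0$, hence $V''(0)>0$. Also $V'(0)$ changes sign on this interval. Choose $q$ with $V'(0)=0$. By (3), no uniformly small generator has smaller loss than $g=0$. Thus $\theta=0$ is a local minimum of $J$ with positive loss for the sigmoidal generator at every width. Adding weight decay alone preserves it.

**The benchmark.** Let $\rho(w)\ge0$ be smooth and periodic with mean one. Let $\nu_\rho$ be the law of $g_0(w)$ when $w$ has density $\rho$ relative to the uniform law. Put $\|\rho\|_*=\sum_p(1+|p|)|\hat\rho(p)|$, and fix
$$\Gamma\ge\max\{2,\ n,\ L,\ \|g_0\|_{C^2},\ \|\rho\|_*\}.$$
The algorithm does not know $\rho$. The next lemma shows that one base map serves all targets.

**Lemma 1.** *Assume (AD) and let $0<\varepsilon<1/2$. With $q=\lceil10L\sqrt{n/\varepsilon}\rceil$, let*
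$$g_0(w)=(\cos w_1,\cos qw_1,\dots,\cos q^{n-1}w_1).$$
*For every $P_X$ on $[-1,1]^n$ there is $\rho$ with $J(\nu_\rho)\le\varepsilon$ for which one can take $\Gamma=(nL/\varepsilon)^{Cn}$.*

Proofs not given in the main text are in Appendix A.

## 3 Sinusoidal generator

Throughout this section, assume (AL), (AG), (AD), and
$$0<\varepsilon<\tfrac12,\qquad\lambda\le\varepsilon^2\Gamma^{-C_0},\qquad N\ge\lambda^{-C_0},\tag{4}$$
where $C_0=C_0(k)$ is large and is chosen last. Write $a\lesssim b$ for $a\le\Gamma^Cb$. Call a quantity *negligible* if its size is at most $\lambda^{-C}(\log N)^CN^{-1/2}$. By (4), each negligible quantity below is at most $\lambda$. Let $K=\lceil1/\lambda\rceil$, so that $4\le K\le N/4$.

Fix an $N^{-3}$-SOSP $\theta$, with generator $g=g_0+u$, and put $G=Tu+h$. A function $\delta\in\mathcal U$ has a parameter vector of norm between $\|\delta\|$ and $N\|\delta\|$. By (2),
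$$\|\Pi G\|\le N^{-2},\tag{5}$$
$$\langle\delta,T\delta\rangle+\langle\delta,H\delta\rangle+\|\mathbb E[D\Psi(g)\delta]\|_2^2\ge-\|\delta\|^2/N\qquad(\delta\in\mathcal U).\tag{6}$$
The derivatives of $V$ are bounded by $2L^2$. Since $\lambda\|u\|^2\le\langle u,G-h\rangle$, we have $\|u\|\lesssim1/\lambda$.

The first lemma says that the frequency cutoff has almost no effect.

**Lemma 2.** *We have $\|\nabla u\|^2\le\lambda^{-C}\log N$, and $\|G\|$ is negligible. For each $i$, the part of $\partial_iu$ with $|\omega_i|>N-2K$ has negligible norm. The part of $h$ with $N<|\omega_i|\le N+2K$, in the basis $(\phi_\omega)$, has norm at most $\lambda^{-C}\sqrt{\log N}/N$.*

The second lemma concerns only the operator $A$.

**Lemma 3.** *The following hold for every $u\in\mathcal U$.*

*(a) Let $M\ge1$ be an integer, $\xi=\sin(Mz_i)$, $v=\partial_iu$, and $\tilde v=A^{-3/2}v$, where $z=(y,w)$. Then*
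$$\langle\xi v,A(\xi v)\rangle-\langle\xi^2v,Av\rangle\le-\frac{M^2}{16}\mathbb E\big[(1+\cos2Mz_i)\|\tilde v\|_2^2\big]+CM^3\|u\|^2.$$

*(b) For real smooth periodic $\xi(w)$ and $i\ge2$, we have $|\langle Au,\xi\,\partial_iu\rangle|\le\|\xi\|_*\langle u,Au\rangle$.*

*(c) We have $\langle Au,\rho(w)(\frac\pi2-y)\,\partial_yu\rangle\ge-2\|\rho\|_*\langle u,Au\rangle$.*

The negative sign in (a) comes from the concavity of the square root.

### 3.1 Second-order condition

**Lemma 4.** $\lambda^4\langle u,Au\rangle\lesssim\sqrt\lambda$.

*Proof.* Fix $i$ and $1\le M<K$. Let $\xi,v,\tilde v$ be as in Lemma 3(a), and let $b=\partial_ig_0$. The function $\xi v$ is odd in $y$.

Apply (6) to $\delta=\Pi(\xi v)$. Projection decreases the first term, and $\|\xi v-\delta\|$ is negligible by Lemma 2. Thus, up to a negligible error,
$$0\le\langle\xi v,T(\xi v)\rangle+\langle\xi v,H\xi v\rangle+\|\mathbb E[D\Psi(g)\xi v]\|_2^2.\tag{7}$$
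The integrations by parts below have no boundary terms, by periodicity if $i\ge2$ and because $\xi$ vanishes at $y=0,\pi$ if $i=1$.

For the last term, put $q_M=\mathbb E[\cos(Mz_i)\Psi(g)]$. Then
$$\mathbb E[D\Psi(g)\xi(v+b)]=\mathbb E[\xi\,\partial_i(\Psi(g))]=-Mq_M.$$
So that term is at most $2M^2\|q_M\|_2^2+\Gamma^C$. Bessel's inequality gives $\sum_M\|q_M\|_2^2\le L^2$, whatever the value of $N_d$.

For the middle term, use $\partial_ih=H(v+b)$ twice:
$$\langle\xi v,H\xi v\rangle=-\langle\partial_i(\xi^2v),h\rangle+\langle\partial_i(\xi^2b),h\rangle+\langle\xi b,H\xi b\rangle.$$
The last two terms are at most $\Gamma^CM$. Let $f=\partial_i(\xi^2v)$, which is odd in $y$. Substituting $h=G-Tu$ gives
$$-\langle f,h\rangle=-\langle\xi^2v,Tv\rangle-\langle f,G\rangle.$$

We claim that $\langle f,G\rangle$ is negligible. For $\Pi f$, use $\|f\|\le2N\|v\|$ and (5). The remainder $(I-\Pi)f$ lies in the band $N<|\omega_i|\le N+2K$, where $G$ agrees with $h$. Its norm is at most $2N$ times that of the part of $v$ with $|\omega_i|>N-2K$. Lemma 2 proves the claim.

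Insert these estimates in (7). The contributions of $\lambda I$ cancel. Apply Lemma 3(a), divide by $M^2$, and use $\lambda^4M\|u\|^2\lesssim\lambda$:
$$\lambda^4\,\mathbb E\big[(1+\cos2Mz_i)\|\tilde v\|_2^2\big]\lesssim\|q_M\|_2^2+\frac1M+\lambda.$$
Average over $1\le M<K$ with weights $\pi_M=\frac{2(K-M)}{K(K-1)}\le\frac2K$. Positivity of the Fejér kernel gives $\sum_M\pi_M\cos2Mz_i\ge-\frac1{K-1}\ge-\frac13$. Hence
$$\lambda^4\|A^{-3/2}\partial_iu\|^2\lesssim\frac{\log K}K+\lambda\lesssim\sqrt\lambda.$$
Sum over $i$ and use $\sum_i\omega_i^2|\omega|^{-3/2}\ge|\omega|^{1/2}/k$. ∎

### 3.2 First-order condition

**Lemma 5.** *Let $\Phi=V(g)+\frac\lambda2\|u\|_2^2$, a function on $\Omega$. Then*
$$\mathbb E\Phi-\int V\,d\nu_\rho\lesssim\sqrt\lambda\,\big(1+\sqrt{F(\theta)}\big).$$

*Proof.* We first slide in $y$. Let $\delta=\rho(w)(\frac\pi2-y)\partial_yu$. We have $\partial_y\Phi=(h+\lambda u)^\intercal\partial_yu$, and $\Phi=V(g_0)$ at $y=0,\pi$. Integration by parts gives
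$$\mathbb E[\rho\Phi]-\int V\,d\nu_\rho=\langle h+\lambda u,\delta\rangle=\langle G,\delta\rangle-\lambda^4\langle Au,\delta\rangle\lesssim\sqrt\lambda,\tag{8}$$
by Lemmas 2, 3(c), and 4.

We next slide in $w$. Let $\xi=\nabla\Delta^{-1}(\rho-1)$ on the $(k-1)$-torus, so that $\operatorname{div}\xi=\rho-1$ and $\|\xi_i\|_*\le\|\rho\|_*$. Put $\delta'=\sum_{i\ge2}\xi_i\partial_iu$ and $b=\sum_{i\ge2}\xi_i\partial_ig_0$. Then
$$\mathbb E[(1-\rho)\Phi]=\langle h+\lambda u,\delta'\rangle+\langle h,b\rangle=\langle G,\delta'+b\rangle-\lambda^4\langle Au,\delta'\rangle-\langle Tu,\Pi b\rangle.\tag{9}$$
The first two terms on the right are $\lesssim\sqrt\lambda$, by Lemmas 2, 3(b), and 4.

The function $b$ depends only on $w$ and has $\|b\|_{C^1}\lesssim1$. The $j$-th sine coefficient of the constant $1$ is at most $1/j$. Therefore
$$\langle\Pi b,A\Pi b\rangle\le\sum_{j,p}(j+|p|)^{1/2}j^{-2}\|\hat b(p)\|_2^2\lesssim1,$$
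and so $\langle\Pi b,T\Pi b\rangle\lesssim\lambda$. Since $\langle u,Tu\rangle\le2F$, Cauchy–Schwarz bounds the last term of (9) by $\Gamma^C\sqrt{\lambda F}$. Add (8) and (9). ∎

The first main result follows.

**Theorem 6.** *Assume (AL), (AG), (AD), and (4). For the sinusoidal generator, every $N^{-3}$-SOSP satisfies $F(\theta)\le J(\nu_\rho)+\varepsilon$.*

*Proof.* By (3) and Lemmas 4 and 5,
$$F-J(\nu_\rho)\le\mathbb E\Phi-\int V\,d\nu_\rho+\frac{\lambda^4}2\langle u,Au\rangle\lesssim\sqrt\lambda\,(1+\sqrt F).$$
Since $J(\nu_\rho)\le2L^2$, this first gives $F\lesssim1$. It then gives $F-J(\nu_\rho)\le\Gamma^C\sqrt\lambda\le\varepsilon$. ∎

With the base map of Lemma 1, every local minimum therefore has $F\le2\varepsilon$, for every target on the cube. In Theorem 6 itself, the required width is polynomial in $\Gamma$ and $1/\varepsilon$. Exponential dependence on $n$ arises only from asking one base map to cover the whole cube.

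## 4 Sigmoidal generator

We transfer Theorem 6 using only the following property of the features.

> **(Finite universal approximation property)** with accuracy $\tau$. Let $f$ be $g_0$, or $\phi_\omega$ times a coordinate vector of $\mathbb R^n$ with $\|\omega\|_\infty\le N$. Then there is $\vartheta[f]\in\mathbb R^{N_g}$ with $\|\vartheta[f]\|_2\le\tau$ and $\|g_{\vartheta[f]}-f\|\le\tau$.

**Lemma 7.** *Assume (AL), (AG), and (4), and let $0<\tau,\zeta<1/2$. There is $C$ such that, if $S\ge(N/\tau)^C$ and $N_g\ge S^C/\zeta$, the property holds with probability at least $1-\zeta$.*

**Theorem 8.** *Assume (AL), (AG), (AD), and (4). Let $\Lambda\ge N^{C_1}$ with $C_1=C_1(k)$ large, and assume the (Finite universal approximation property) with $\tau=\Lambda^{-2}$. For the sigmoidal generator, every $\tau$-SOSP satisfies $F\le J(\nu_\rho)+2\varepsilon$.*

*Proof.* Here $O(\cdot)$ hides factors $N^C$, with $C$ independent of $C_1$. Extend $\vartheta[\cdot]$ linearly to $\mathcal U$. For $\delta\in\mathcal U$, both $\|\vartheta[\delta]\|_2$ and $\|g_{\vartheta[\delta]}-\delta\|$ are $O(\tau\|\delta\|)$.

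Let $\theta$ be a $\tau$-SOSP, with $g_\theta=g_0+u+e$. In a parameter direction $d$,
$$DF[d]=\langle h+Tu+\Lambda e,\ g_d\rangle+\lambda\theta^\intercal d\le\tau\|d\|_2.$$
Taking $d=\theta-\vartheta[g_0]$, for which $g_d=u+e+O(\tau)$, gives
$$\langle u,Tu\rangle+\Lambda\|e\|^2+\lambda\|\theta\|_2^2=O(1+\|u\|+\|e\|+\|\theta\|_2).$$
So $u$, $e$, and $\theta$ have norm $O(1)$. Taking $d=\theta-\vartheta[g_0]-\vartheta[u]$, for which $g_d=e+O(\tau)$, gives
$$\Lambda\|e\|^2+\lambda\|\theta\|_2^2=O(\|e\|+\tau).$$
Hence both $\|e\|$ and this left side are $O(1/\Lambda)$.

Let $F_{\sin}$ be the objective of Definition 1, and let $\theta'$ be the sinusoidal parameter of $g_0+u$. Then $F(\theta)=F_{\sin}(\theta')+O(1/\Lambda)$.

A unit direction at $\theta'$ corresponds to some $\delta\in\mathcal U$ with $\sup\|\delta\|_2=O(1)$. By (2), (AD), and $e\perp\mathcal U$, the first and second derivatives of $F_{\sin}$ in that direction differ by $O(1/\Lambda)$ from those of $F$ at $\theta$ in direction $\vartheta[\delta]$. Thus $\theta'$ is an $O(1/\Lambda)$-SOSP of $F_{\sin}$. For large $C_1$, Theorem 6 applies and gives the claim. ∎

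## 5 Convergence of training

**Lemma 9.** *Suppose $F\le F_*$ at every $\tau$-SOSP, where $F_*\ge0$. Let $\ell\ge2$ be a uniform upper bound for $\dim\theta$, $\|\theta^0\|_2$, $1/\lambda$, $1/\tau$, $1/\varepsilon$, $Q(0)$, $\|\nabla^2Q\|$, $J$, $\|\gamma^t\|_2$, $\|\nabla^2F\|$, and the Lipschitz constant of $\nabla^2F$. There is $C$ such that, if $\sigma\le\ell^{-C}$ and $\alpha\le\sigma^3$, the iteration (1) satisfies*
$$\mathbb EF(\theta^t)\le F_*+2\varepsilon\qquad\text{for all }t\ge1/(\alpha\sigma^2).$$

Combining this with the landscape theorems gives the central result of the paper.

**Theorem 10.** *Assume (AL) and (AD). Let $0<\varepsilon,\zeta<1/2$ and $D\ge1$. For either generator there are hyperparameters, depending only on $k,n,L,\varepsilon,\zeta,D$, with width and a time $t_0$ both at most*
$$(nL/\varepsilon)^{Cn}(D/\zeta)^C,$$
*such that the following holds. For every $P_X$ on $[-1,1]^n$ and every $\|\theta^0\|_2\le D$, the iteration (1) satisfies*
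$$\mathbb EJ(\theta^t)\le\mathbb EF(\theta^t)\le\varepsilon\qquad\text{for all }t\ge t_0.$$
*For the sinusoidal generator this always holds. For the sigmoidal generator it holds with probability at least $1-\zeta$ over the features.*

*Proof.* Use accuracy $\varepsilon/5$ in Lemma 1 and in Theorem 6, or in Lemma 7 and Theorem 8. Take $1/\lambda,N,\Lambda,S,N_g$ as small as these statements allow. Then $F\le3\varepsilon/5$ at every $\tau$-SOSP, where $\tau=N^{-3}$ or $\tau=\Lambda^{-2}$.

The generator is affine in $\theta$ and has bounded features. By (AD), the first three derivatives of $J$ and the vector $\gamma^t$ are therefore bounded by a polynomial in $n$, $L$, and the width. So one can take $\ell\le(nL/\varepsilon)^{Cn}(D/\zeta)^C$. Apply Lemma 9 with accuracy $\varepsilon/5$, $\sigma=\ell^{-C}$, and $\alpha=\sigma^3$. ∎

**The exponent must grow linearly in $n$.** Divide the cube into $s^{-n}$ cells of side $2s$. Let $\Psi$ be a scalar radial bump of radius $s$ and height $s^3$ in a random cell, and let $P_X$ be the point mass at its center. Then (AD) holds with an absolute constant $L$, and $J\ge s^6/8$ unless half of the generated mass lies in that cell.

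Consider any method that, like (1), sees the data only through $\Psi(X)$ and otherwise evaluates $\Psi$ and its derivatives at chosen points. An evaluation outside the correct cell excludes only one cell. Reaching $\mathbb EJ\le\varepsilon=s^6/16$ therefore takes $\Omega((16\varepsilon)^{-n/6})$ evaluations.

We finally pass from the loss to the distribution. Let $d_{\rm BL}(\mu,\nu)$ be the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$ with $|f|\le1$. This is the Wasserstein distance for the cost $\min\{\|x-x'\|_2,2\}$.

**Lemma 11.** *Let $\Psi(x)=(\tanh(a_j^\intercal x+b_j))_{j\le N_d}$, with $(a_j,b_j)$ IID $\mathcal N(0,s^2I_{n+1})$ and $s\ge1$. With probability at least $1-\zeta$, every $P_X$ on $[-1,1]^n$ and every distribution $\mu$ on $\mathbb R^n$ satisfy*
$$d_{\rm BL}(\mu,P_X)\le\frac{C_n}s+C_ns^{n+1}\Big(\frac{J(\mu)}{N_d}+\frac1{\zeta\sqrt{N_d}}\Big)^{1/2}.$$

**Theorem 12.** *Fix $n$ and $k\ge2$, and let $0<\varepsilon,\zeta<1/2$. Use the sigmoidal generator, the discriminator of Lemma 11, and $\|\theta^0\|_2\le D$ with $D\ge1$. There are hyperparameters with $N_g$, $N_d$, and $t_0$ polynomial in $1/\varepsilon$, $1/\zeta$, and $D$ such that, with probability at least $1-\zeta$ over the features,*
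$$\mathbb E\,d_{\rm BL}\big((g_{\theta^t})_\#P_Z,\ P_X\big)\le\varepsilon$$
*for every $P_X$ on $[-1,1]^n$ and all $t\ge t_0$.*

*Proof.* Apply Lemma 11 with failure probability $\zeta/3$ and $s=\max\{1,2C_n/\varepsilon\}$. Choose $N_d$ polynomially large so that its second term is at most $\varepsilon/2$ when $J=1$.

By Markov's inequality, $\max_j\|a_j\|_2^2\le3ns^2N_d/\zeta$ with probability at least $1-\zeta/3$. Then (AD) holds with a polynomial $L$. Theorem 10, with failure probability $\zeta/3$, gives $\mathbb EJ(\theta^t)\le1$. Jensen's inequality completes the proof. ∎

## 6 Conclusion

A quadratic regularizer makes every approximate second-order stationary point of a wide WGAN nearly optimal, for arbitrary smooth discriminator features and arbitrary bounded targets. Noisy ascent-descent then learns the target in polynomial time in fixed dimension.

The hidden layers are fixed in our analysis, and the exponents are far too large to guide practice. It remains open whether the noise of the stochastic gradients can replace the injected noise, and whether training the hidden layers can replace the regularizer.

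## A Omitted proofs

### A.1 Proof of Lemma 1

For $x\in[-1,1]^n$, put $d_l=\lfloor q\arccos(x_l)/2\pi\rfloor$ and $w(x)=2\pi\sum_{l\le n}d_lq^{-l}$. Modulo $2\pi$, both $q^{l-1}w(x)$ and $\arccos x_l$ lie in $[2\pi d_l/q,\,2\pi(d_l+1)/q]$. Hence $\|g_0(w(x))-x\|_2\le2\pi\sqrt n/q$.

Let $U\in[-\pi,\pi]$ be independent of $X$ and have the Fejér density, with Fourier coefficients $(1-|p|/q^{2n})_+$. Then $\mathbb E(1-\cos U)=q^{-2n}$, so $\mathbb E|U|\le\pi q^{-n}$. Let $\rho(w_1)$ be the density of $w(X)+U$ modulo $2\pi$. It is a trigonometric polynomial with $\|\rho\|_*\le2q^{4n}$.

The map $g_0$ is $\sqrt nq^{n-1}$-Lipschitz, so $\mathbb E\|g_0(w(X)+U)-X\|_2\le3\pi\sqrt n/q$. Therefore $J(\nu_\rho)\le9\pi^2nL^2/(2q^2)\le\varepsilon$. Finally, $\|g_0\|_{C^2}\le C\sqrt nq^{2n}$. ∎

### A.2 Proof of Lemma 2

Put $Y=\|\nabla u\|^2$. For $j\ge1$, let $P_{ij}$ project onto the $\phi_\omega$ with $|\omega_i|=j$. There are $s_{ij}\ge0$ with
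$$j^2\|P_{ij}h\|^2\lesssim1+s_{ij},\qquad\sum_js_{ij}\le1+Y.\tag{10}$$
For $i\ge2$, this is Parseval's identity for $\partial_ih=H\partial_ig$. For $i=1$, apply it to the derivative of $h-\nabla V(g_0)$, a function that vanishes at $y=0,\pi$. The remaining term $\nabla V(g_0)$ is constant in $y$, and its $j$-th sine component has norm at most $2L^2/j$.

Now $Tu=\Pi G-\Pi h$, and $T\succeq\lambda^4\sqrt j$ on the range of $P_{ij}$. By (5) and (10),
$$j^2\|P_{ij}u\|^2\lesssim\lambda^{-8}(1+s_{ij})/j\qquad(1\le j\le N).\tag{11}$$
Splitting the sum over $j$ at $j_0$ gives
$$Y\lesssim j_0^2\|u\|^2+\lambda^{-8}\big(\log N+(1+Y)/j_0\big).$$
Choosing $j_0$ to be a sufficiently large fixed power of $1/\lambda$ absorbs $Y$ on the right. Thus $Y\le\lambda^{-C}\log N$.

Summing (11) over $N-2K<j\le N$ gives the claim on $\partial_iu$. Summing (10) over $N<j\le N+2K$ gives the claim on $h$. Finally,
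$$\|(I-\Pi)G\|^2\le\sum_i\sum_{j>N}\|P_{ij}h\|^2\lesssim\frac1N+\frac{1+Y}{N^2}.$$
Together with (5), this shows that $\|G\|$ is negligible. ∎

### A.3 Proof of Lemma 3

It suffices to treat scalar $u$.

**(a)** Expand in exponentials on the torus, and fix all frequencies except $j=\omega_i$. The symbol of $A$ is $m_j=(|j|+c)^{1/2}$ for some $c\ge0$, and $|v_j|=|j||u_j|$. Expanding $\xi$ and $\xi^2$, the left side becomes
$$\sum_jd_j\big(|v_j|^2+\operatorname{Re}v_{j-M}\overline{v_{j+M}}\big),\qquad d_j=\tfrac14(m_{j+M}+m_{j-M}-2m_j).$$
The main term on the right is
$$-\frac{M^2}{16}\sum_j\big(|\tilde v_j|^2+\operatorname{Re}\tilde v_{j-M}\overline{\tilde v_{j+M}}\big).$$
We compare these sums term by term. Let $U_j=|u_{j-M}|^2+|u_j|^2+|u_{j+M}|^2$.

If $|j|\ge2M$, put $t=|j|+c$. Taylor's formula gives
$$d_j=-\tfrac{M^2}{16}t^{-3/2}(1+O(M/t)),\qquad(m_{j-M}m_{j+M})^{-3/2}=t^{-3/2}(1+O(M/t)).$$
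The terms differ by $O(M^3t^{-5/2}j^2U_j)=O(M^3U_j)$.

If $|j|<2M$, use $|d_j|\le\sqrt M/2$ and $|\tilde v_l|\le|l|^{1/4}|u_l|$. Both terms are $O(M^{5/2}U_j)$. Summing over all frequencies proves (a).

**(b)** Write $m=|\omega|^{1/2}$ and $m'=|\omega'|^{1/2}$. Averaging the Fourier expansion with its conjugate gives
$$|\langle Au,\xi\partial_iu\rangle|\le\tfrac12\sum_{\omega,\omega'}|\hat\xi(\omega-\omega')|\,|m\omega_i'-m'\omega_i|\,|\hat u(\omega)||\hat u(\omega')|.$$
By symmetry, suppose $m'\le m$. Since $m-m'\le|\omega-\omega'|/(2m')$ and $|\omega_i'|\le m'^2$,
$$|m\omega_i'-m'\omega_i|\le(m-m')|\omega_i'|+m'|\omega-\omega'|\le\tfrac32|\omega-\omega'|\sqrt{mm'}.$$
Apply Cauchy–Schwarz for each value of $\omega-\omega'$.

**(c)** Write $u=\sum_au_a\sqrt2\sin(jy)e^{\mathrm ip^\intercal w}$. Use indices $a=(j,p)$ and $b=(l,q)$, and put $m_a=(j+|p|)^{1/2}$. The integral
$$\frac{2l}\pi\int_0^\pi\Big(\frac\pi2-y\Big)\sin(jy)\cos(ly)\,dy$$
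equals $\frac12$ if $j=l$, equals $\frac{2jl}{j^2-l^2}$ if $j-l$ is even and nonzero, and vanishes otherwise. After symmetrization, the form in (c) is $\sum_{a,b}\overline{u_a}B_{ab}u_b$, where
$$B_{ab}=\hat\rho(p-q)\times\begin{cases}(m_a+m_b)/4&j=l,\\ \mathbf 1_{\{j-l\text{ even}\}}\,(m_a-m_b)\,jl/(j^2-l^2)&j\ne l.\end{cases}$$

Define
$$E_{ab}=\mathbf 1_{\{j-l\text{ even}\}}\frac{jl}{(j+l)(m_a+m_b)}.$$
The kernel $1/(s+t)=\int_0^\infty e^{-sx}e^{-tx}dx$ is positive semidefinite. Hence so is $E$, by the Schur product theorem. Also $E_{aa}\le m_a/4$, so $0\le E_{ab}\le\sqrt{m_am_b}/4$.

Since $m_a-m_b=(j-l+|p|-|q|)/(m_a+m_b)$, we can split
$$B_{ab}=\hat\rho(p-q)E_{ab}+E_{ab}W_{ab}+\mathbf 1_{\{j=l\}}\hat\rho(p-q)\Big(\frac{m_a+m_b}4-E_{ab}\Big),$$
where $W_{ab}=\hat\rho(p-q)(|p|-|q|)/(j-l)$ for $j\ne l$, and $W_{ab}=0$ for $j=l$.

The first matrix is positive semidefinite, because $\rho\ge0$ makes $(\hat\rho(p-q))$ positive semidefinite.

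For the second, $W$ is a tensor product. Its factor $(1/(j-l))_{j\ne l}$ has norm at most $\pi$ by Hilbert's inequality, and its other factor has norm at most $\|\rho\|_*$. Writing $E$ as a sum of rank-one positive matrices gives
$$\Big|\sum_{a,b}\overline{u_a}E_{ab}W_{ab}u_b\Big|\le\|W\|\sum_aE_{aa}|u_a|^2\le\frac\pi4\|\rho\|_*\langle u,Au\rangle.$$

The entries of the third matrix are at most $\frac12\mathbf 1_{\{j=l\}}(1+|p-q|)|\hat\rho(p-q)|\sqrt{m_am_b}$ in size. Its form is therefore at most $\frac12\|\rho\|_*\langle u,Au\rangle$ in size. Since $\frac\pi4+\frac12<2$, (c) follows. ∎

### A.4 Proof of Lemma 7

Let $f$ be one coordinate of one of the functions to be approximated. As a function of the Gaussian variable $z$, it is bounded and Lipschitz with constant $N^C$. Put $R=\sqrt S$.

Multiply $f$ by a Lipschitz cutoff that equals one on $[-R,R]^k$ and vanishes outside $[-R-1,R+1]^k$. Convolve at scale $1/R$ with a real Schwartz kernel of integral one whose Fourier transform is supported in $[-1,1]^k$. This gives
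$$f_1(z)=\int_{\|a\|_\infty\le R}\beta(a)e^{\mathrm ia^\intercal z}\,da,\qquad|\beta|\le N^CR^k,$$
with $|f_1-f|\le N^C/R$ on $[-R,R]^k$.

Let $c_*=\int\operatorname{sech}^2(t)e^{-\mathrm it}dt=\pi/\sinh(\pi/2)$. Choose $b_0\in[(k+1)S,(k+2)S]$ with $\cos b_0=0$. For $|t|\le kS$, integration by parts gives
$$c_*e^{\mathrm it}=\int\operatorname{sech}^2(t+b)e^{-\mathrm ib}db=\mathrm i\int_{-b_0}^{b_0}\tanh(t+b)e^{-\mathrm ib}db+O(e^{-2S}).$$
Substitute this in $f_1$ and take real parts. Then divide by the $\mathcal N(0,S^2I)$ density, which is at least $S^{-k-1}/C$ on the domain of integration. We obtain
$$f_2(z)=\mathbb E_{a,b}[c(a,b)\tanh(a^\intercal z+b)],\qquad|c|\le S^C,$$
with $|f_2-f|\le N^C/R$ on $[-R,R]^k$. The complement has Gaussian measure at most $2ke^{-S/2}$, so $\|f_2-f\|\le N^C/\sqrt S$.

Let $c_l$ be the function obtained for coordinate $l$, and let $\kappa^{i,l}$ be row $l$ of $(\kappa_w^i,\kappa_b^i)$. Set $\vartheta_i=N_g^{-1}\sum_lc_l(\kappa^{i,l})$. The rows are independent and $\mathbb E\tanh(a^\intercal z+b)=0$, so coordinate $l$ of $\mathbb Eg_\vartheta$ is the corresponding $f_2$.

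Both $\|\vartheta\|_2^2$ and $\mathbb E\|g_\vartheta-\mathbb Eg_\vartheta\|^2$ are at most $S^C/N_g$. Markov's inequality and a union bound over at most $N^C$ functions finish the proof. ∎

### A.5 Proof of Lemma 9

Here $O(\cdot)$ hides fixed powers of $\ell$ and $\log(1/\sigma)$. Because $\sigma\le\ell^{-C}$, any fixed positive power of $\sigma$ dominates these factors. Put
$$\Delta^t=\gamma^t-\nabla J(\theta^t),\qquad t_1=\lceil4\ell\log(1/\sigma)/\alpha\rceil,\qquad R=\sigma^{2/3}.$$
By Doob's inequality, the martingale $M_t=\sum_{s<t}(\sigma\sqrt\alpha\,\Xi^s-\alpha\Delta^s)$ satisfies $\mathbb E\max_{t\le t_1}\|M_t\|_2^2=O(\sigma^2)$. Steps 1 and 2 hold for an arbitrary starting point.

**Step 1. Escape.** Suppose $F(\theta^0)>F_*$, so $\theta^0$ is not a $\tau$-SOSP. Let $\mathcal E$ be the event that $\|\theta^t-\theta^0\|_2\le R$ for all $t\le t_1$. We show that $\mathbb P(\mathcal E)\le1/2$.

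If $\|\nabla F(\theta^0)\|_2>1/\ell$, then $\mathcal E$ forces $\|M_{t_1}\|_2\ge\alpha t_1(1/\ell-\ell R)-R\ge1$. This has probability $O(\sigma^2)$.

Otherwise $\nabla^2F(\theta^0)$ has a unit eigenvector $v$ with eigenvalue $-a$, where $1/\ell<a\le\ell$. Put $b=1+\alpha a$ and $x_t=v^\intercal(\theta^t-\theta^0)$. Linearizing the gradient gives
$$b^{-t_1}x_{t_1}=\sum_{t<t_1}b^{-t-1}\big(-\alpha v^\intercal\nabla F(\theta^0)-\alpha e_t-\alpha v^\intercal\Delta^t+\sigma\sqrt\alpha\,v^\intercal\Xi^t\big),$$
with $|e_t|\le\ell R^2$ on $\mathcal E$. We have $b^{-t_1}\le\sigma^2$ and $\alpha\sum_tb^{-t-1}\le\ell$.

The first of the four sums is deterministic. On $\mathcal E$, the left side and the second sum are $O(\sigma^{4/3})$. The third has second moment $O(\alpha)=O(\sigma^3)$, so it exceeds $\sigma^{4/3}$ in size with probability $O(\sigma^{1/3})$. The fourth is Gaussian with variance at least $\sigma^2/(6\ell)$. It lies in a prescribed interval of length $O(\sigma^{4/3})$ with probability $O(\sigma^{1/3})$. Hence $\mathbb P(\mathcal E)=O(\sigma^{1/3})\le1/2$.

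**Step 2. Decrease.** Let $\mathcal D=\alpha\sum_{t<t_1}\mathbb E\|\nabla F(\theta^t)\|_2^2$. The descent lemma and Cauchy–Schwarz give
$$\mathbb EF(\theta^{t_1})\le F(\theta^0)-\tfrac12\mathcal D+O(\sigma^2),\qquad\mathbb E\max_{t\le t_1}\|\theta^t-\theta^0\|_2^2\le2\alpha t_1\mathcal D+O(\sigma^2).$$
If $F(\theta^0)>F_*$, Step 1 bounds the last expectation below by $\sigma^{4/3}/2$, so $\mathcal D/2\ge\sigma^{3/2}$. By the Markov property, for every $t$,
$$\mathbb EF(\theta^{t+t_1})\le\mathbb EF(\theta^t)-\sigma^{3/2}\,\mathbb P(F(\theta^t)>F_*)+O(\sigma^2).\tag{12}$$

**Step 3. Last iterate.** The minimizer $\theta_Q$ of $Q$ has norm $O(1)$, and
$$\theta^{t+1}-\theta_Q=(I-\alpha\nabla^2Q)(\theta^t-\theta_Q)-\alpha\gamma^t+\sigma\sqrt\alpha\,\Xi^t.$$
So $\theta^t$ is a vector of norm $O(1)$ plus a centered Gaussian with covariance at most $(\sigma^2/\lambda)I$. Hence $\mathbb EF(\theta^t)^2\le B^2$ for all $t$, with $B=O(1)$.

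Let $a_t=\mathbb EF(\theta^t)-F_*\le B$. Cauchy–Schwarz gives $a_t\le B\,\mathbb P(F(\theta^t)>F_*)^{1/2}$. By (12), if $a_t\ge\varepsilon$ then $a_{t+t_1}\le a_t-\sigma^{7/4}$, and otherwise $a_{t+t_1}\le2\varepsilon$. Thus $a_t\le2\varepsilon$ for all $t\ge t_1(1+B\sigma^{-7/4})$. This threshold is at most $1/(\alpha\sigma^2)$. ∎

### A.6 Proof of Lemma 11

Let $\nu=\mu-P_X$ and $R_a(b)=\int\tanh(a^\intercal x+b)\,d\nu(x)$. Let $\mathcal M^2=\mathbb E_{a,b}R_a(b)^2$.

**Step 1. Finite width.** We have $\tanh t=\mathbb E\operatorname{sign}(t-U)$, where $U$ has density $\frac12\operatorname{sech}^2$. So $\tanh(a^\intercal x+b)\tanh(a^\intercal x'+b)$ is an average of products of two half-space signs in $(a,b)$. These products form a class of VC dimension $O(n)$.

The expected uniform deviation of an empirical mean of $N_d$ samples over such a class is at most $C_n/\sqrt{N_d}$ (Vershynin, 2018, Theorem 8.3.23). Apply Markov's inequality and integrate against $\nu\otimes\nu$. With probability at least $1-\zeta$, for all $\mu$ and $P_X$,
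$$\mathcal M^2\le2J(\mu)/N_d+C_n/(\zeta\sqrt{N_d}).$$

**Step 2. Fourier transform.** With $c_*$ as in A.4 and $\hat\nu(a)=\int e^{\mathrm ia^\intercal x}d\nu$, we have $c_*\hat\nu(a)=\int R_a'(b)e^{-\mathrm ib}db$. Let $\|a\|_\infty\le s$ and $b_0\in[(n+1)s,(n+2)s]$. Since $P_X$ is supported on the cube,
$$\int_{b_0}^\infty|R_a'|\le\int\big(1-\tanh(a^\intercal x+b_0)\big)\,d(\mu+P_X)\le|R_a(b_0)|+4e^{-2s}.$$
The left tail satisfies the analogous bound. Integrating by parts on $[-b_0,b_0]$ and averaging over $b_0$ gives
$$c_*|\hat\nu(a)|\le3\int_{|b|\le(n+2)s}|R_a(b)|\,db+8e^{-2s}.$$
The Gaussian density is at least $s^{-n-1}/C_n$ on this region. Therefore
$$\int_{\|a\|_\infty\le s}|\hat\nu(a)|\,da\le C_n\big(s^{n+1}\mathcal M+1/s\big).\tag{13}$$

**Step 3. Test functions.** Let $0\le\chi\le1$ be a Lipschitz cutoff that equals one on $[-1,1]^n$ and is supported in $[-2,2]^n$. For 1-Lipschitz $f$ with $|f|\le1$,
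$$\Big|\int f\,d\nu\Big|\le\Big|\int f\chi\,d\nu\Big|+\int(1-\chi)\,d\mu=\Big|\int f\chi\,d\nu\Big|+\Big|\int\chi\,d\nu\Big|.$$
Smooth $f\chi$ and $\chi$ at scale $1/s$ as in A.4. The uniform error is at most $C_n/s$. The resulting Fourier transforms are bounded by $C_n$ and supported in $[-s,s]^n$. Now (13) gives $d_{\rm BL}(\mu,P_X)\le C_n(1/s+s^{n+1}\mathcal M)$, and Step 1 completes the proof. ∎
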